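# RIC Bounds beyond the Cai–Zhang Limit for Almost All Sign Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let Φ be an $m\times n$ real matrix and $a\ge 1/3$. The bound $\delta_{k+ak}<\sqrt{a/(a+1)}$ on the restricted isometry constant (RIC) is sharp when $l_1$ minimization has to recover all $k$-sparse signals. We show that it is the worst case of an explicit bound that depends on the signs of the signal and is sharp for $a\ge1$. We also prove that a strictly larger, non-explicit constant suffices, for every matrix and every support, if a fraction $2e^{-ck}$ of the sign patterns may be excluded. With the same exclusion and unit columns, it is enough that**

$$\delta_{k+ak}<\frac{4a}{4a+1},$$

**which gives $\delta_{2k}<0.8$, $\delta_{3k}<0.8888$ and $\delta_{4k}<0.9230$. When the other columns are sufficiently incoherent with the support and $a\ge1$, we determine the exact bound for almost all signs. For $\delta_{2k}$ it is $0.7445\ldots$**

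***Index Terms*—compressed sensing, restricted isometry constant, $l_1$ minimization, random signs, stable recovery**

## I. Introduction

Compressed sensing [5], [8] seeks a sparse or nearly sparse $x\in\mathbb R^n$ from the measurements $\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ has columns $\phi_1,\dots,\phi_n$. The standard estimate is a solution $\hat x$ of

$$\min\|z\|_1\quad\text{s.t. }\Phi z=\Phi x.\tag{1}$$

The RIC $\delta_s$ of Φ is the least number such that

$$(1-\delta_s)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_s)\|z\|_2^2$$

for all $s$-sparse $z$. Non-integer orders are rounded up.

Candès [3] proved that $\delta_{2k}<0.4142$ guarantees recovery of $k$-sparse signals, and Mo and Li [12] reached $0.4931$. Zhou, Kong and Xiu [17] gave the bound $\delta_{k+ak}<\frac32-\frac{1+\sqrt{(4a+3)^2-8}}{8a}$ for $a>3/8$, by a proof that also uses $\delta_{8ak}\le1$. Cai and Zhang [2] then obtained

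$$\delta_{k+ak}<\sqrt{\frac a{a+1}}\tag{2}$$

and showed that it is sharp for $a\ge1/3$, extending an example of Davies and Gribonval [7]. Lower orders were settled in [15], and the same bounds were recently established for the LASSO [16]. Thus no larger constant in (2) works for all matrices and all signals.

Whether (1) recovers a sparse signal depends only on its support $T$ and its signs, and (2) describes the worst signs. For random signs, the certificate of Fuchs [9] fails with probability at most $2n\exp(-1/(2\nu_T^2))$, where

$$\nu_j:=\|\Phi_T^\dagger\phi_j\|_2,\qquad \nu_T:=\max_{j\notin T}\nu_j;$$

see Tropp [14] and Candès and Plan [4]. This requires $\nu_T$ to be of order $1/\sqrt{\log n}$. Coherence conditions also give results for most supports [6]. Here the support is arbitrary, and no condition depends on $n$.

Let $T$ index $k$ entries of $x$ of largest modulus, and put $x^{(k)}=x_T$. We call $\varepsilon\in\{\pm1\}^T$ a *sign pattern* of $x$ if $\varepsilon_ix_i=|x_i|$ on $T$, and we extend it by zero. Suppose that $\delta_{k+ak}\le\delta$, where $0<\delta<1$. We say that $\varepsilon$ is *recovered with constant* $C_0<1$ if, for every $x$ with this pattern, every solution of (1) satisfies

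$$\|\hat x-x\|_1\le\frac{2(1+C_*)}{1-C_0}\|x-x^{(k)}\|_1,\qquad C_*:=\frac{\delta}{\sqrt{a(1-\delta^2)}}.\tag{3}$$

In particular, $k$-sparse signals with this pattern are recovered exactly. For $0<\beta<2$ define

$$\Delta(a,\beta):=\begin{cases}\sqrt{(1-\beta)^2+a\beta^2},&\beta\le\frac4{4a+3},\\[1mm] 1-\dfrac{2-\beta}{4a+1},&\beta\ge\frac4{4a+3}.\end{cases}$$

**Theorem I.1.** *Let $a\ge1/3$, let $\varepsilon$ be any sign pattern, and put $\beta=\|\Phi\varepsilon\|_2^2/k$. If*

$$\delta_{k+ak}\le\delta<\Delta(a,\beta),\tag{4}$$

*then $\varepsilon$ is recovered with the constant $C_0<1$ given by* (12).

The minimum of $\Delta(a,\cdot)$ is $\sqrt{a/(a+1)}$, attained only at $\beta=1/(a+1)$. So Theorem I.1 contains (2) and improves it for every other value of $\beta$.

The next theorem does not involve $\beta$. Put

$$\Delta_1(a):=1-\frac{2}{2a+3+2\sqrt{a(a+1)}}.$$

**Theorem I.2.** *Let $a\ge1/3$, $\delta_{k+ak}\le\delta$ and $|T|=k$. Assume one of the following, where $\eta(a)$ and $\nu_0(a,\delta)$ are suitable positive constants:*

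1. *$\delta\le\sqrt{a/(a+1)}+\eta(a)$;*
2. *$\delta<4a/(4a+1)$, and the columns indexed by $T$ have unit norm;*
3. *$\delta<\Delta_1(a)$, and $\nu_T\le\nu_0(a,\delta)$.*

*Then there are $C_0<1$ and $c>0$, depending only on $a$ and $\delta$, such that all but a fraction at most $2e^{-ck}$ of the sign patterns on $T$ are recovered with constant $C_0$.*

Case 1 puts no further condition on Φ, but our proof gives no numerical value for $\eta(a)$. If the columns of Φ are multiplied by independent random signs, as in [11], the theorem gives (3) for any fixed $x$ with probability at least $1-2e^{-ck}$.

We say that a pattern *fails* if no signal with exactly that support and those signs solves (1).

**Theorem I.3.** *Let $a\ge1$.*

1. *For each $0<\beta<2$ there are matrices and failing patterns $\varepsilon$ with $\delta_{k+ak}\to\Delta(a,\beta)$ and $\|\Phi\varepsilon\|_2^2/k\to\beta$ as $k\to\infty$.*
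2. *If $\delta>(4a+3)/(4a+4)$ and $k$ is large and even, some matrix with unit columns and $\delta_{k+ak}\le\delta$ has a support on which all but an exponentially small fraction of the patterns fail.*
3. *If $\delta>\Delta_1(a)$ and $k$ is large, some matrix with $\delta_{k+ak}\le\delta$ has a support $T$ with $\nu_T\le2/\sqrt k$ on which every pattern fails.*

Hence, for $a\ge1$, Theorem I.1 and case 3 of Theorem I.2 are sharp, and case 2 is sharp up to replacing $a$ by $a+3/4$. Table I lists the values for $a=1,1.5,2,3$, rounded down.

| | Signs | Further condition | $\delta_{2k}$ | $\delta_{2.5k}$ | $\delta_{3k}$ | $\delta_{4k}$ |
|---|---|---|---|---|---|---|
| Zhou, Kong, Xiu [17] | all | $\delta_{8ak}\le1$ | 0.5746 | 0.7046 | 0.7731 | 0.8445 |
| Cai, Zhang [2] | all | none | 0.7071 | 0.7745 | 0.8164 | 0.8660 |
| Theorem I.2, case 3 | almost all | $\nu_T\le\nu_0$ | 0.7445 | 0.7974 | 0.8319 | 0.8744 |
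| Theorem I.2, case 2 | almost all | unit columns | 0.8000 | 0.8571 | 0.8888 | 0.9230 |

TABLE I. Bounds for the RIC and their scope.

Section II contains the inequalities we need, Section III proves the three theorems, and Section IV states what remains open.

## II. Key Inequalities

Throughout, we write

$$t=a+1,\quad r=\lceil ak\rceil,\quad s=k+r,\quad L=1-\delta,\quad U=1+\delta,\quad G=\Phi^\top\Phi.$$

We assume $\delta_s\le\delta$, and also $n>s$, since otherwise Φ is injective. Put

$$f(\lambda):=\frac{\delta^2-(1-\lambda)^2}{\lambda^2}=\frac{(\lambda-L)(U-\lambda)}{\lambda^2},\qquad \kappa^2:=\max_{[L,U]}f=\frac{\delta^2}{1-\delta^2}.$$

We use the following lemma of Cai and Zhang [2, Lemma 1.1]. If $\|z\|_\infty\le\tau$ and $\|z\|_1\le p\tau$ for a positive integer $p$, then $z$ is a convex combination of $p$-sparse vectors $u$ with $\operatorname{supp}u\subseteq\operatorname{supp}z$ and $\|u\|_\infty\le\tau$.

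**Proposition II.1.** *Let $\Phi h=0$, $|A|<s$ and $R=\|h_{A^c}\|_1/\sqrt{s-|A|}$. There is a set $A'\supseteq A$ with $|A'|\le s$ such that every $w$ supported on $A'$ satisfies*

$$\langle w,h\rangle^2\le R^2\,w^\top f(G_{A'A'})\,w.\tag{5}$$

*Moreover,*

$$\|h_A\|_2\le\kappa R,\qquad\|h\|_2\le R/\sqrt{1-\delta^2}.\tag{6}$$

**Proof.** We may assume $h\ne0$, so that $R>0$. Put $p=s-|A|$ and $\tau=\|h_{A^c}\|_1/p$. Form $A'$ by adding to $A$ the indices with $|h_j|>\tau$. Their number $q$ is less than $p$.

The vector $z=h-h_{A'}$ has $\|z\|_\infty\le\tau$ and $\|z\|_1\le(p-q)\tau$. It is therefore a convex combination of $(p-q)$-sparse vectors $u$ supported outside $A'$, each with $\|u\|_2\le R$.

Let $P=G_{A'A'}$ and $v=P^{-1}w$. Since $Gh=0$, we have $\langle w,h\rangle=-\langle Gv,z\rangle$. For $S=A'\cup\operatorname{supp}u$ we have $|S|\le s$, so $\|(G_{SS}-I)v\|_2\le\delta\|v\|_2$. Hence

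$$\|(Gv)_{\operatorname{supp}u}\|_2^2\le\delta^2\|v\|_2^2-\|(P-I)v\|_2^2=w^\top f(P)w.$$

The Cauchy–Schwarz inequality gives (5). Taking $w=h_{A'}$ gives $\|h_{A'}\|_2\le\kappa R$. Together with $\|z\|_2\le R$, this proves (6). □

For a sign pattern on $T$ define

$$C(\varepsilon):=\max\{\langle\varepsilon,h\rangle:\ \Phi h=0,\ \|h_{T^c}\|_1\le1\}.$$

By (6), $C(\varepsilon)\le\kappa/\sqrt a=C_*$. This worst-case constant also appears in [16].

**Lemma II.2.** *If $C(\varepsilon)\le C_0<1$, then $\varepsilon$ is recovered with constant $C_0$. For uniformly random $\varepsilon$ and $\gamma>0$,*

$$\mathbb P\{C(\varepsilon)\ge\mathbb EC+\gamma\}\le\exp\big(-\gamma^2k/(8C_*^2)\big).\tag{7}$$

**Proof.** Put $h=\hat x-x$. Then

$$\|x\|_1\ge\|x+h\|_1\ge\|x_T\|_1+\langle\varepsilon,h\rangle+\|h_{T^c}\|_1-\|x_{T^c}\|_1.$$

So $(1-C_0)\|h_{T^c}\|_1\le2\|x_{T^c}\|_1$. By (6), $\|h_T\|_1\le C_*\|h_{T^c}\|_1$, and (3) follows.

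A convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $\gamma$ with probability at most $e^{-\gamma^2/(8\ell^2)}$ [1, Theorem 6.10]. The function $C$ is convex, and (6) allows $\ell=C_*/\sqrt k$. This gives (7). □

The last two lemmas concern the certificate of Fuchs [9],

$$v:=G_{TT}^{-1}\varepsilon,\qquad g:=Gv.$$

It satisfies $g_T=\varepsilon$ and is orthogonal to the kernel of Φ. We first show that only $O(k)$ of its entries can be large, however large $n$ is.

**Lemma II.3.** *Let $\theta>0$ satisfy*

$$\Gamma:=L\theta^2(\sqrt t+\sqrt a)^2-2\delta>0.\tag{8}$$

*For every $\varepsilon$, at most $Kk$ indices $j\notin T$ have $|g_j|\ge\theta$, where $K=\max\{a+2,\,U/\Gamma\}$.*

**Proof.** Suppose there are $N\ge s$ such indices. Changing the signs of their columns, we may assume $g_j\ge\theta$ for each of them. Let $d$ and $D$ be the mean diagonal entry and the mean off-diagonal entry of their Gram matrix. A uniformly random subset $J$ of $p$ of these indices satisfies

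$$\mathbb E\|\Phi1_J\|_2^2=p\,(d+(p-1)D).$$

Put $Q=\|\Phi v\|_2^2=\langle\varepsilon,v\rangle$ and $\xi=LQ/k$. Note that $\|v\|_2^2\ge Q^2/k$. We use three values of $p$.

For $p=s$, we get $d+(s-1)D\le U$.

For $p=N$, the Cauchy–Schwarz inequality with $\Phi v$ gives $D+(d-D)/N\ge\theta^2/Q$. The number $d-D$ is the mean of $\|\phi_i-\phi_j\|_2^2/2$ over $i\ne j$, so it is at most $U$. Thus $D\ge\theta^2/Q-U/N$.

For $p=r$, the form $G-LI$ is positive semidefinite on $T\cup J$. Therefore

$$r^2\theta^2\le(Q-L\|v\|_2^2)\,(\|\Phi1_J\|_2^2-Lr).$$

Both factors are nonnegative, and the first is at most $Q(1-\xi)$. So $0<\xi<1$, and averaging gives $d+(r-1)D-L\ge r\theta^2/(Q(1-\xi))$.

Combining the three estimates, we obtain

$$2\delta+\frac{kU}N\ge\frac{k\theta^2}Q+\frac{r\theta^2}{Q(1-\xi)}\ge L\theta^2\Big(\frac t\xi+\frac a{1-\xi}\Big)\ge L\theta^2(\sqrt t+\sqrt a)^2.$$

Hence $N\le kU/\Gamma$. □

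Condition (8) holds for some $\theta<1$ exactly when $\delta<\Delta_1(a)$. This range includes $\delta=\sqrt{a/t}$, where $L(\sqrt t+\sqrt a)^2=U>2\delta$.

**Lemma II.4.** *Under* (8), *for uniformly random $\varepsilon$ and every $\nu>0$,*

$$\mathbb E\sum_{j\notin T,\ \nu_j\le\nu}(|g_j|-\theta-\nu)_+^2\le4K\nu^2k.\tag{9}$$

**Proof.** We use a classical stopping argument [10]. Each $g_j$ in (9) is a sum $\sum_i w_i\varepsilon_i$ with $\|w\|_2=\nu_j\le\nu$. By reflection, some partial sum reaches $\theta$ with probability at most $2\mathbb P\{g_j\ge\theta\}$. The first one to do so is at most $\theta+\nu$. Applying Hoeffding's inequality to the remaining terms, and using symmetry, we get for $z>0$

$$\mathbb P\{|g_j|>\theta+\nu+z\}\le2\,\mathbb P\{|g_j|\ge\theta\}\,e^{-z^2/(2\nu^2)}.$$

Integrating against $2z\,dz$ gives $\mathbb E(|g_j|-\theta-\nu)_+^2\le4\nu^2\,\mathbb P\{|g_j|\ge\theta\}$. Now sum over $j$ and apply Lemma II.3. □

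## III. Proof of the Main Results

We begin with a concave majorant of $f$. Since $4L(\lambda-L)\le\lambda^2$,

$$f(\lambda)\le\frac{U-\lambda}{4L}\quad\text{on }[L,U].\tag{10}$$

If $2L<U$, the two sides are tangent at $\lambda=2L$. Also $f''(\lambda)=(4\lambda-6LU)/\lambda^4$, which is nonpositive for $\lambda\le\min\{2L,U\}$. Therefore

$$\bar f(\lambda):=\begin{cases}f(\lambda),&\lambda\le2L,\\ (U-\lambda)/(4L),&\lambda\ge2L,\end{cases}\tag{11}$$

is concave on $[L,U]$ and lies between the two sides of (10). We set

$$C_0^2:=\frac{\bar f(\beta)}a=\frac{(U-\beta)(B-L)}{aB^2},\qquad B:=\min\{\beta,2L\}.\tag{12}$$

**Lemma III.1.** *If* (4) *holds, then $C_0<1$. If $\delta=\Delta(a,\beta)$, then $C_0=1$.*

**Proof.** Fix $\beta$ and let $|1-\beta|\le\delta<1$. The value $\bar f(\beta)$ is $(\delta^2-(1-\beta)^2)/\beta^2$ for $\delta\le1-\beta/2$, and $(1+\delta-\beta)/(4-4\delta)$ otherwise. This is continuous and strictly increasing in $\delta$, and it equals $a$ at $\delta=\Delta(a,\beta)$. □

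**Proof of Theorem I.1.** Apply (5) with $A=T$ and $w=\varepsilon$. The spectrum of $G_{A'A'}$ lies in $[L,U]$, and $\varepsilon^\top G_{A'A'}\varepsilon=k\beta$ whatever $A'$ is. By Jensen's inequality, $\varepsilon^\top f(G_{A'A'})\varepsilon\le k\bar f(\beta)$. Hence

$$C(\varepsilon)^2\le\frac{\bar f(\beta)}a\le\frac{U-\beta}{4aL}.\tag{13}$$

Lemmas III.1 and II.2 complete the proof. □

**Proof of Theorem I.2.** We treat case 1 last.

*Case 2.* Choose $\gamma\in(0,1)$ with $\delta+\gamma<4aL$. The Hanson–Wright inequality [13] states that

$$\mathbb P\{|\varepsilon^\top P\varepsilon-\operatorname{tr}P|>z\}\le2\exp\big(-c_1\min\{z^2/\|P\|_F^2,\ z/\|P\|\}\big)$$

with an absolute constant $c_1>0$. For $P=G_{TT}$ we have $\operatorname{tr}P=k$ and $\|P\|\le2$. So $\beta\ge1-\gamma$ except with probability $2e^{-c_1\gamma^2k/4}$. Inequality (13) does not use (4), and it gives $C(\varepsilon)^2\le(\delta+\gamma)/(4aL)<1$. Now apply Lemma II.2.

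*Case 3.* Choose $\theta<1$ satisfying (8). If $\Phi h=0$ and $\|h_{T^c}\|_1\le1$, then

$$\langle\varepsilon,h\rangle=-\sum_{j\notin T}g_jh_j\le\theta+\nu_0+\|h\|_2\Big(\sum_{j\notin T}(|g_j|-\theta-\nu_0)_+^2\Big)^{1/2}.$$

By (6) and (9),

$$\mathbb EC\le\theta+\nu_0+2\nu_0\sqrt{\frac K{a(1-\delta^2)}}.$$

This is less than $1$ for small $\nu_0$, and Lemma II.2 applies.

*Case 1.* It suffices to find $\eta>0$ and $k_0$, depending only on $a$, such that $\mathbb EC\le1-\eta$ whenever $k\ge k_0$ and $\delta_s\le\sqrt{a/t}+\eta$. Lemma II.2 then covers $k\ge k_0$. For $k<k_0$, take $c$ so small that $2e^{-ck}\ge1$.

Suppose that no such constants exist. Then there is a sequence of matrices and supports with $k\to\infty$, $\delta\to\sqrt{a/t}$ and $\mathbb EC\ge1-o(1)$. Along it, $\kappa^2\to a$ and $C\le C_*=1+o(1)$. So for all but a fraction $o(1)$ of the patterns $\varepsilon$ there is a vector $h$ with

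$$\Phi h=0,\qquad\|h_{T^c}\|_1=k,\qquad\langle\varepsilon,h\rangle\ge k-o(k).\tag{14}$$

Fix such a pair $\varepsilon,h$. All error terms below are uniform in this choice. We have $\|h_T\|_2^2\ge k-o(k)$, and $\|h\|_2^2=O(k)$ by (6).

*Step 1: large entries outside $T$ are negligible.* For $J\subseteq T^c$ with $|J|<r$, inequality (6) with $A=T\cup J$ gives

$$1-\|h_J\|_1/k\ge\sqrt{1-|J|/r}-o(1).\tag{15}$$

Let $J_0=\{j\notin T:|h_j|>3k/(4r)\}$. Take $J\subseteq J_0$ with $z=|J|/r\le1/2$. Since $\sqrt{1-z}\ge1-0.6z$ in this range, (15) gives $1-0.75z\ge1-0.6z-o(1)$. Thus $z=o(1)$, and so $|J_0|=o(k)$. Applying (15) to $J_0$ now gives $\|h_{J_0}\|_1=o(k)$.

*Step 2: sampling the other entries.* Put $y=h_{T\cup J_0}$ and $\tau=k/(r-|J_0|-k^{2/3})$, so that $\tau\to1/a$. For $j\notin T\cup J_0$, independently, let $u_j=\tau\operatorname{sgn}h_j$ with probability $p_j=|h_j|/\tau$. Let $u_j=0$ in all other cases. Then

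$$\mathbb E_uu=h-y,\quad p_j\le\tfrac34,\quad\sum_jp_j=ak+o(k),\quad\mathbb E_u\|u\|_2^2=\frac ka+o(k).$$

Let $S=T\cup J_0\cup\operatorname{supp}u$. By Chebyshev's inequality, $|S|>s$ has probability $o(1)$. This event contributes $o(k)$ to every expectation below. Indeed, $\|G_{SS}\|\le U\lceil|S|/s\rceil$, so each integrand is $O(k)(1+|S|/k)^3$, and every moment of $|S|/k$ is bounded.

As in [2], consider the two vectors $w_\pm=(1\pm1/\delta)y+u$. Since $\mathbb E_u\Phi(y+u)=0$, we have $\mathbb E_u\|\Phi w_+\|_2^2=\mathbb E_u\|\Phi w_-\|_2^2$. Therefore

$$\mathbb E_u\big[w_+^\top(G-LI)w_++w_-^\top(UI-G)w_-\big]=2\delta\big(\mathbb E_u\|u\|_2^2-\|y\|_2^2/\kappa^2\big).\tag{16}$$

The right side is at most $o(k)$, and both forms on the left are nonnegative when $|S|\le s$. So each form has expectation $o(k)$, and $\|y\|_2^2\le k+o(k)$. With (14), this gives $\|y-\varepsilon\|_2^2=o(k)$.

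*Step 3: consequences of near equality.* Write $X\approx Y$ if $\mathbb E_u\|X-Y\|_2^2=o(k)$. A matrix $0\preceq H\preceq2I$ satisfies $\|Hw\|_2^2\le2w^\top Hw$. Hence

$$(Gw_+)_S\approx Lw_+,\qquad(Gw_-)_S\approx Uw_-.\tag{17}$$

Subtracting gives $(Gy)_S\approx(1-\delta^2)y-\delta^2u$, and so $t(G\varepsilon)_S\approx\varepsilon-au$. On $T$ this reads $tG_{TT}\varepsilon\approx\varepsilon$, so $v\approx t\varepsilon$. It follows that $g_S\approx\varepsilon-au$. The coordinates in $\operatorname{supp}u$ give

$$\sum_jp_j(|g_j|-1)^2=o(k).\tag{18}$$

Next, $(w_+)_T$ does not depend on $u$. By (17), the total variance of $(Gu)_T$ is therefore $o(k)$. By independence, this variance equals $\tau^2\sum_jp_j(1-p_j)\|\Phi_T^\top\phi_j\|_2^2$. Since $p_j\le3/4$ and $\nu_j\le\|\Phi_T^\top\phi_j\|_2/L$, we get

$$\sum_jp_j\nu_j^2=o(k).\tag{19}$$

*Step 4: the contradiction.* Fix $\theta<1$ satisfying (8) at $\delta=\sqrt{a/t}$, and fix $0<\nu<(1-\theta)/2$. By (18) and (19), at least $ak-o(k)$ indices $j\notin T$ have both $\nu_j\le\nu$ and $|g_j|\ge1-\nu$. This holds for a fraction $1-o(1)$ of the patterns. In the limit, (9) gives

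$$a(1-\theta-2\nu)^2\le4K\nu^2.$$

As $K$ does not depend on $\nu$, this is false for small $\nu$. □

**Proof of Theorem I.3.** A pattern fails if some $h$ in the kernel has $\langle\varepsilon,h\rangle>\|h_{T^c}\|_1$. Indeed, subtracting a small multiple of $h$ from the signal then lowers its $l_1$ norm.

*Part 1.* As in [7], [2], we use a one-dimensional kernel. Put $\delta=\Delta(a,\beta)$, take $B$ from (12), and define $\rho\in(0,1]$ and $b>0$ by

$$\rho^2=\frac{U-\beta}{U-B},\qquad\rho b=\frac B{U-B}.$$

Since $C_0=1$, we have $b^2=(B-L)/(a(U-B))$. This is at most $1$, because $a\ge1$ and $B\le2L<1$.

Choose $y\in\{\pm1\}^T$ with $\langle\varepsilon,y\rangle=\rho k+O(1)$. Let $N$ be the largest integer with $Nb<\langle\varepsilon,y\rangle$. Put $h=(y,b1_N)$, and choose Φ with $G=U(I-hh^\top/\|h\|_2^2)$. Then $\varepsilon$ fails, and

$$\frac{\|\Phi\varepsilon\|_2^2}k\to U\Big(1-\frac{\rho^2}{1+\rho b}\Big)=\beta.$$

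The largest eigenvalue of an $s\times s$ principal submatrix of $G$ is $U$. Since $b\le1$, the smallest occurs on a set containing $T$, and it tends to $U(\rho b-ab^2)/(1+\rho b)=L$. Thus $\delta_s\to\delta$.

*A construction for parts 2 and 3.* Start with $k$ columns $\Phi_T$ with Gram matrix $P$, a finite set $\mathcal Y\subset\mathbb R^T$ of vectors of length $O(k^{-1/2})$, and numbers $d,\gamma>0$. For each $y\in\mathcal Y$, append the $N$ columns

$$\big(-(1+\gamma)\Phi_Ty,\ \sqrt d\,z_{y,j}\big),\qquad j=1,\dots,N.$$

Here $z_{y,1},\dots,z_{y,N}$ are the unit vertices of a centered regular simplex, placed in new rows reserved for $y$. Averaging these columns gives a kernel vector with $h_T=(1+\gamma)y$ and $\|h_{T^c}\|_1=1$. So $\varepsilon$ fails if $\langle\varepsilon,y\rangle=1$ for some $y\in\mathcal Y$.

Let $(w,u)$ be $s$-sparse, where $w$ is its part on $T$ and has $pk$ nonzero entries. Put $M=\|u\|_1$. Then

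$$\|\Phi(w,u)\|_2^2=q+d\,(1+O(s/N))\|u\|_2^2,\qquad q:=(w-\bar y)^\top P(w-\bar y),$$

for some $\bar y\in(1+\gamma)M\operatorname{conv}(\pm\mathcal Y)$. Since $\|\bar y\|_2=O(\|u\|_2)$, rescaling $\bar y$ by $1+O(\gamma+1/k)$ changes $q$ by $O(\gamma+1/k)\|(w,u)\|_2^2$. We take $\gamma$ small, then $k$ large, then $N$ large. It therefore suffices to treat $\gamma=0$, $N=\infty$ and $M^2\le(t-p)k\|u\|_2^2$, and to prove at the limiting value of $\delta$ that

$$q-L\|w\|_2^2\ge-(d-L)\|u\|_2^2,\qquad q-U\|w\|_2^2\le(U-d)\|u\|_2^2.\tag{20}$$

For $L<B<U$ and real $\omega,\zeta$, completing the square gives

$$B(\omega-\zeta)^2-L\omega^2\ge-\frac{BL}{B-L}\zeta^2,\qquad B(\omega-\zeta)^2-U\omega^2\le\Big(B+\frac{B^2}{U-B}\Big)\zeta^2.\tag{21}$$

*Part 2.* Take $\delta=1-1/(4t)$, $B=\delta/(2t)$ and $d=1$. Then $L<B<1$ and $BL/(B-L)=\delta/(2t-1)$. Split $T$ into pairs. Let $P$ be block diagonal, with unit diagonal and with entry $B-1$ inside each pair. Each block has the eigenvalue $B$ on $(1,1)$ and the eigenvalue $2-B\in[L,U]$ on $(1,-1)$.

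By Hoeffding's inequality, all but an exponentially small fraction of the patterns have at least $k/(2+2\gamma)$ coordinates in pairs with equal signs. For each such $\varepsilon$, put in $\mathcal Y$ its restriction to these pairs, normalized in $l_1$. After the rescaling above, $\bar y$ is constant on pairs, $\|\bar y\|_1\le M$ and $\|\bar y\|_\infty\le2M/k$.

We use (21) on pairs that lie inside $\operatorname{supp}w$. Consider a pair on which $\bar y=(\zeta,\zeta)$ and $w=(\omega,0)$. It contributes $\omega^2-2B\omega\zeta+2B\zeta^2$ to $q$. This lies between $L\omega^2$ and $U\omega^2+(2B+B^2/\delta)\zeta^2$, and it equals $2B\zeta^2$ if $\omega=0$. Summing over all pairs, we obtain

$$q-L\|w\|_2^2\ge-\frac\delta{2t-1}\min\{p,\tfrac12\}\frac{4M^2}k\ge-\delta\|u\|_2^2,$$

$$q-U\|w\|_2^2\le\Big(2B+\frac{4pB^2}\delta\Big)\frac{M^2}k\le\delta\Big(1-\frac{p^2}{t^2}\Big)\|u\|_2^2.$$

This proves (20). The appended columns have norm $1+O(1/k)$. Normalizing them changes the RIC by $O(1/k)$ and, for large $k$, preserves the failures.

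*Part 3.* Take $\delta=\Delta_1(a)$, so that $U=L(2t+2\sqrt{at})$. Put

$$B=L(1+\sqrt{a/t}),\quad d=L(t+\sqrt{at}),\quad P=BI,\quad\mathcal Y=\{\pm1/k\}^T.$$

Every pattern fails, and $\nu_T=(1+\gamma)/\sqrt k$. We have $d-L=aBL/(B-L)$, $U-d=tB\le U-B$ and $\|\bar y\|_\infty\le M/k$. Since $t\ge2$, also $p(t-p)\le a$ for $0\le p\le1$. By (21),

$$q-L\|w\|_2^2\ge-\frac{BL}{B-L}\,p(t-p)\|u\|_2^2\ge-(d-L)\|u\|_2^2,$$

$$q-U\|w\|_2^2\le B(1+p/t)(t-p)\|u\|_2^2\le(U-d)\|u\|_2^2.$$

This is (20). □

## IV. Conclusion

The Cai–Zhang bound is the minimum of the sign-dependent bound $\Delta(a,\beta)$, and on every support of every matrix it can be exceeded for almost all sign patterns.

Two exact values remain unknown. For general matrices, the best bound on $\delta_{2k}$ for almost all signs is strictly larger than $1/\sqrt2$ and at most $\Delta_1(1)=0.7445\ldots$ We have proved that it equals the upper value only when $\nu_T$ is small. For unit columns, the best bound lies between $4/5$ and $7/8$.

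## References

[1] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[2] T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inf. Theory*, vol. 60, pp. 122-132, 2014.

[3] E.J. Candès, The restricted isometry property and its implications for compressed sensing, *C. R. Math.*, vol. 346, pp. 589-592, 2008.

[4] E.J. Candès and Y. Plan, Near-ideal model selection by $l_1$ minimization, *Ann. Statist.*, vol. 37, pp. 2145-2177, 2009.

[5] E.J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory*, vol. 51, pp. 4203-4215, 2005.

[6] S. Chrétien and Z.W.O. Ho, Small coherence implies the weak null space property, arXiv:1606.09193, 2016.

[7] M.E. Davies and R. Gribonval, Restricted isometry constants where $l_p$ sparse recovery can fail for $0<p\le1$, *IEEE Trans. Inf. Theory*, vol. 55, pp. 2203-2214, 2009.

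[8] D.L. Donoho, Compressed sensing, *IEEE Trans. Inf. Theory*, vol. 52, pp. 1289-1306, 2006.

[9] J.-J. Fuchs, On sparse representations in arbitrary redundant bases, *IEEE Trans. Inf. Theory*, vol. 50, pp. 1341-1344, 2004.

[10] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, 1985.

[11] F. Krahmer and R. Ward, New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property, *SIAM J. Math. Anal.*, vol. 43, pp. 1269-1281, 2011.

[12] Q. Mo and S. Li, New bounds on the restricted isometry constant $\delta_{2k}$, *Appl. Comput. Harmon. Anal.*, vol. 31, pp. 460-468, 2011.

[13] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.

[14] J.A. Tropp, On the conditioning of random subdictionaries, *Appl. Comput. Harmon. Anal.*, vol. 25, pp. 1-24, 2008.

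[15] R. Zhang and S. Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$, *IEEE Trans. Inf. Theory*, vol. 64, pp. 1699-1705, 2018.

[16] R.Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018, 2026.

[17] S. Zhou, L. Kong, and N. Xiu, Improved bounds for RIC in compressed sensing, preprint, 2012.
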